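# Sybil-Proof Fee Sharing on Random Regular Networks: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ersoy, Ren, Erkin and Lagendijk proposed that each relay of a blockchain transaction keep a fraction $C$ of the remaining fee. They rely on competition between paths to stop relays from inserting Sybil identities. We ask which values of $C$ make this competition strong enough. We assume that nodes have equal capacities, keep a shortest path, and break ties privately at random. On a random $d$-regular network with fixed $d\ge3$ and girth $g$, we prove that with high probability honest propagation is a Nash equilibrium for every client if and only if $C\ge 2/d+1/(dg)$. The deviating node may know the whole network and treat each neighbor differently. If a vanishing fraction of the nodes is exempted, the threshold is $2/d$. Regularity matters: on a random network with bounded degrees, all at least three, in which two degrees occur with positive frequency, no fixed $C<1$ works.

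## I. Introduction

This paper studies when competition between propagation paths keeps a relay from inserting fake identities. Ersoy et al. [1] split a transaction fee $F$ among the $k$ nodes of the path from the client to the round leader by the rule

$$
f^k_{[i]}=\begin{cases}F\,C(1-C)^{i-1} & \text{for } i<k,\\ F\,(1-C)^{k-1} & \text{for } i=k,\end{cases}\tag{1}
$$

where $0<C<1$. Their Theorem 1 states that this rule is Sybil-proof on 2-connected networks. For relays, the argument is that a Sybil lengthens the path, and a longer path is less likely to be chosen.

However, one Sybil also multiplies the relay's share by $2-C$, and this gain is not compared with the loss in [1]. The comparison depends on $C$ and on the network. We therefore ask: *for which $C$ does the lost traffic outweigh the extra share?*

Our answer has three parts.

1) *A bound for all 2-connected networks.* We bound the traffic lost by adding a Sybil in terms of the edge boundary of the region that the relay serves. Thus expansion is what deters Sybils.

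2) *An exact threshold.* Consider a random $d$-regular network with $d\ge3$ fixed, equal capacities and private random tie-breaking. With high probability, honest propagation is an equilibrium for every client exactly when

$$
C\ \ge\ \frac2d+\frac1{d\,g},
$$

where $g$ is the length of a shortest cycle. For all but a vanishing fraction of the nodes, the threshold is $2/d$. This is the value that [1] suggests for nodes with $d$ connections, although it is chosen there to discourage withholding.

3) *Two impossibility results.* No fixed $C<1$ works on a random network of bounded degrees, all at least three, in which two degrees have positive frequency. These networks can have any prescribed connectivity of at least three, so connectivity alone does not give the guarantee stated in [1]. No $C<1$ works on a random regular network either if ties are broken by fixed public rankings.

Section II reviews earlier work and Section III gives the model. Section IV proves the threshold, and Section V proves the impossibility results.

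## II. Related Work

Babaioff et al. [2] identified the propagation problem in Bitcoin and gave a Sybil-proof scheme for forests of $d$-ary trees. Their analysis rests on the trade-off between an extra share and a smaller set of descendants, and we use their model of deviations. They name random $d$-regular graphs as an open direction. We treat those graphs, but for rule (1) and for Nash equilibrium, which is weaker than their iterated elimination of dominated strategies.

Abraham et al. [3] and Chen and Li [4] let each relay choose how much of the reward to pass on. The closest result to ours is in [4]. Call a neighbor of $v$ a good friend of $v$ if all its shortest paths from the sender pass through $v$. Chen and Li prove that full propagation is an equilibrium when every player has at least three good friends. A node farthest from the sender has none, so this condition cannot cover every node of a finite network. They study random networks by experiment.

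Sybil-proof rewards have also been designed for query networks [5], [6] and for budgeted crowdsourcing [7]. Chitra et al. [8] observe in a different setting, restaking, that heterogeneity can destroy Sybil-proofness. To our knowledge, no earlier work determines the Sybil-proof range of $C$ on a random network.

Our probabilistic tools have precedents. Antunović et al. [9] show that two infections with equal exponential rates, started from large random sets, divide a random regular graph in proportion to their initial boundaries. Fixed speeds with heavy-tailed degrees are studied in [10]. We need a discrete-time form of this proportionality that holds for all clients and deviations at once. The growth estimates follow the methods of [11], [12], and the Poisson approximation for distances follows the method of [13].

## III. Model and Notations

**Network.** The network is a simple 2-connected graph $G$ on $N$ nodes. Node $x$ becomes the round leader with probability $\pi(x)>0$, its capacity. Except in Lemma 2 and Corollary 3, capacities are equal and we count nodes instead of capacity. The client $c$ sends its transaction to all its neighbors and is not a player. If $c$ is the leader, no relay is paid.

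**Honest propagation.** For each transaction, every node independently draws a private, uniformly random ranking of its links. Among all paths offered to it, the node keeps a shortest one and breaks ties by its ranking. It appends itself and offers the result to all its neighbors. The path that a node finally keeps is its *route*. The leader's route is paid according to (1). Sybils add neither links nor capacity, and nobody can remove a predecessor from a path.

**Deviations.** Let $v\ne c$ be at distance $i$ from $c$. A strategy $s$ of $v$ specifies the number $s(z)\in\{0,1,\dots,\infty\}$ of Sybils inserted before forwarding to each neighbor $z$. The value $\infty$ means withholding. The strategy may depend on $G$ and $c$, but it is fixed before the rankings are drawn. We write $\mathbf 0$ for the honest strategy and $\mathbf 1$ for a single Sybil in front of all links.

Since $G-v$ is connected, all nodes receive the transaction whatever $v$ does. In particular, $s(z)=\infty$ is equivalent to $s(z)=N$, so we take $s$ to be finite. Two other moves can be ignored. Sybils added by $v$ as leader leave its total under (1) unchanged. Forwarding a longer path pays no more than padding a shortest path to the same length.

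We use the following notation.

- $q=1-C$ and $\omega_m=1+q+\dots+q^m$.
- The link from $v$ to $z$ has length $1+s(z)$, and all other directed links have length 1. A *geodesic* is a shortest path from $c$ for these lengths. The *level* $\ell(x)$ is the length of a geodesic to $x$. A *parent* of $x$ is its predecessor on some geodesic.
- $U(s)=\sum_x\sum_z\pi(x)\,\omega_{s(z)}\Pr[\text{the route of }x\text{ uses }v\to z]$. The expected relay reward of $v$ is proportional to $U(s)$, with factor $FCq^{i-1}$.
- A strategy is *profitable* if $U(s)>U(\mathbf 0)$. Honest propagation is an *equilibrium* for $c$ if no node has a profitable strategy.
- For $d$-regular networks, $b=d-1$ and $L=\log_bN$.
- "Whp" means with probability tending to 1 as $N\to\infty$.

**Random networks.** In the pairing model, a node of degree $d$ has $d$ *stubs*, and all stubs are matched uniformly at random. Strategies and rankings then refer to a node's own stubs. We use three standard facts.

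(P1) For bounded degrees, the pairing is simple with probability bounded away from zero, and it is then a uniformly random graph with those degrees [14]. If all degrees are at least three, the connectivity of that graph whp equals its minimum degree [15].

(P2) In a random $d$-regular graph, the numbers of cycles of fixed lengths $n\ge3$ converge to independent Poisson variables with means $b^n/(2n)$ [14]. Hence the girth is bounded in probability.

(P3) In a random $d$-regular graph, whp every ball of radius $\lfloor L/5\rfloor$ induces at most one cycle, and all but $\sqrt N$ of these balls induce trees (cf. [12]). Indeed, exposing a ball takes $O(N^{1/5})$ pairings, and each closes a cycle with probability $O(N^{-4/5})$. So one cycle appears with probability $O(N^{-3/5})$, and two with probability $O(N^{-6/5})$.

## IV. The Threshold on Regular Networks

**Theorem 1.** *Fix $d\ge3$. Let $G$ be a uniformly random $d$-regular network with equal capacities, and let $g$ be its girth. In the model of Section III, the following hold whp.*

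*(a) For all $C\in(0,1)$, honest propagation is an equilibrium for every client if and only if $C\ge 2/d+1/(dg)$.*

*(b) Outside a set of at most $\sqrt N$ nodes, no node has a profitable strategy for any client and any $C\ge2/d$.*

*(c) If $C<2/d$ is fixed, then all but $o(N)$ nodes profit from a single Sybil for at least $\theta N$ clients each, where $\theta=\theta(d,C)>0$.*

We prove sufficiency by removing Sybils one layer at a time. Section IV-A treats a layer that affects only nodes near $v$, and Section IV-B treats a layer that affects distant nodes. Section IV-C combines the two, and Section IV-D proves necessity.

### A. Removing One Layer of Sybils

Let $\sigma$ be a strategy with maximum $m\ge1$, and let $\sigma'=\min(\sigma,m-1)$. Call the link $v\to z$ *red* if $\sigma(z)=m$. Using the geodesics of $\sigma$, we color each node other than $v$:

- *red* if some geodesic to it uses a red link;
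- *yellow* if it is not red but some geodesic to it passes through $v$;
- *blue* otherwise.

Let $R$, $Y$ and $B$ be these sets. The levels $\ell'$ of $\sigma'$ satisfy $\ell'=\ell-1$ on $R$ and $\ell'=\ell$ elsewhere. A node is red exactly when all its $\sigma'$-geodesics use a red link.

The *depth* of a red node $x$ is $\ell(x)-i-m$. Let $\delta$ be the largest depth, with $\delta=0$ if $R=\emptyset$. In a $d$-regular network, geodesics leave $v$ by at most $b$ links. So at most $b^{t+1}$ red nodes have depth at most $t$.

Let $M$ be the expected capacity of the nodes whose $\sigma$-route uses a red link. Let $\Gamma$ be the expected capacity of the nodes whose route avoids $v$ under $\sigma$ and uses a red link under $\sigma'$.

**Lemma 2 (Boundary Lemma).** *For every 2-connected network and all capacities,*

$$
U(\sigma')-U(\sigma)\ge\Gamma-qM,\qquad M\le\pi(R),
$$

*and*

$$
\Gamma\ \ge\sum_{\substack{xy\in E(G)\\ x\in R,\ y\in B}}\min\Big\{\frac{\pi(x)}{\deg x},\frac{\pi(y)}{\deg y}\Big\}.\tag{2}
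$$

*Proof.* Use the same rankings for both strategies. Suppose that the $\sigma'$-route of a node uses no red link. Every node on this route has the same level under both strategies, so its $\sigma$-parents are among its $\sigma'$-parents. Its predecessor on the route is a $\sigma$-parent, and hence the top-ranked one. The route and the payment to $v$ are therefore the same under $\sigma$.

Every other node pays $\omega_{m-1}$ under $\sigma'$. Under $\sigma$ it pays $\omega_m\le\omega_{m-1}+q$ if its route uses a red link. It pays at most $\omega_{m-1}$ if the route leaves $v$ by another link, and nothing if the route avoids $v$. Since $\omega_{m-1}\ge1$, the first inequality follows. The second is immediate.

Now take an edge $xy$ with $x\in R$ and $y\in B$. The two levels differ by at most one, and $\ell(y)=\ell(x)+1$ would make $y$ red. Two cases remain.

- If $\ell(y)=\ell(x)-1$, then $y$ is a $\sigma$-parent of $x$. Whenever $x$ ranks $y$ first, $x$ is counted in $\Gamma$.
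- If $\ell(y)=\ell(x)$, then $x$ is a $\sigma'$-parent of $y$. Whenever $y$ ranks $x$ first, $y$ is counted in $\Gamma$.

A node ranks only one neighbor first, so the events assigned to the same node are disjoint. Summing gives (2). ∎

For a set $S$ of nodes, let $Q_v(S)$ be the sum of the minimum in (2) over the edges of $G-v$ that leave $S$. A constant strategy has no yellow nodes, and each of its red nodes has a shortest path through $v$ in $G$. Repeated use of Lemma 2 gives the following expansion criterion.

**Corollary 3.** *Suppose that $Q_v(S)\ge(1-C)\pi(S)$ for every set $S$ of nodes other than $v$ that have a shortest path from $c$ through $v$. Then no constant strategy is profitable for $v$.*

**Remark I.** On any fixed 2-connected network, this hypothesis holds once $C$ is close enough to 1. In that sense the argument of [1] is correct for constant strategies. The required $C$ depends on the network.

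We write $e(S)$ for the number of edges inside $S$, and $e(S,S')$ for the number between $S$ and $S'$.

**Lemma 4 (Shallow Lemma).** *Let $G$ be $d$-regular with girth $g$. If the ball of radius $m+\delta$ around $v$ induces at most one cycle, then $\Gamma\ge(d-2-1/g)|R|/d$. If it induces a tree, then $\Gamma\ge(d-2)|R|/d$.*

*Proof.* Assume $R\neq\emptyset$. Let $Y_0$ consist of $v$ and the yellow nodes of level at most $i+m+\delta$. A yellow neighbor of a red node $x$ has level at most $\ell(x)$, so it lies in $Y_0$. On a geodesic through $v$ to a yellow node, all nodes after $v$ are yellow. Hence $Y_0$ is connected and $e(Y_0)\ge|Y_0|-1$.

The set $R\cup Y_0$ lies in the ball, so it spans at most $|R|+|Y_0|$ edges. It follows that $e(R)+e(R,Y_0)\le|R|+1$, and therefore

$$
e(R,B)=d|R|-2e(R)-e(R,Y_0)\ge(d-1)|R|-e(R)-1 .
$$

If $R$ induces a forest, this is at least $(d-2)|R|$. Otherwise $e(R)\le|R|$ and $|R|\ge g$, so it is at least $(d-2-1/g)|R|$. By (2), $\Gamma\ge e(R,B)/d$. ∎

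### B. Layers That Affect Distant Nodes

A *scenario* is a triple $(c,v,\sigma)$ with $1\le m\le2L$. There are $N^2\log^{O(1)}N$ scenarios. For each of them we expose the pairing in stages.

A stub at $x\ne v$ is *released* at time $\ell(x)$, and a stub $e$ at $v$ is released at time $i+\sigma(e)$. At *stage* $t$ we have exposed all pairs that contain a stub released before time $t$. This determines the nodes of level at most $t$, which we call *reached*, together with their colors. The remaining pairing is uniform.

The *frontier* $\mathcal F_t$ consists of the unpaired stubs released at time $t$. Let $\mathcal R_t$ and $\mathcal B_t$ be its stubs at red and blue nodes. The frontier and the set of reached nodes have size $O(b^t)$.

A frontier stub is *clean* if it is paired with an unreached node $x\ne v$ and no other stub of $x$ is paired with a reached node. A clean red or blue stub produces $b$ stubs of its own color in the next frontier.

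**Lemma 5 (Growth Lemma).** *There is a constant $K=K(d)$ such that whp the following hold for all scenarios and all stages $t\le0.99L$.*

*(a) For $\mathcal S=\mathcal R_t$ and for $\mathcal S=\mathcal B_t$, at most $K+|\mathcal S|N^{-1/200}$ stubs of $\mathcal S$ are not clean.*

*(b) In each scenario, at most $K$ of these stages have both $|\mathcal R_t|<\log^7N$ and a red stub that is not clean.*

*(c) If $t\ge t_0:=\lfloor\log_b\log N\rfloor$, then $|\mathcal B_t|\ge(1-o(1))b^t$.*

*Moreover, whp:*

*(d) For every client and every strategy of any node, all levels satisfy $b^{\ell(x)}\le N\log^3N$.*

*Proof.* Condition on stage $t$. Pair the stubs of $\mathcal S$ one at a time, and then pair the other stubs of the newly found nodes. This takes at most $d|\mathcal S|$ pairings. Call a pairing a *collision* if it hits $v$ or a node already seen. Each pairing is a collision with conditional probability at most $p=O(N^{-1/100})$. Every unclean stub of $\mathcal S$ is due to a collision, and a collision accounts for at most two of them.

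The bound $\Pr[\mathrm{Bin}(n,p)\ge a]\le(\mathrm e\,np/a)^a$ now shows that (a) fails with probability at most $N^{-5}$ if $K$ is large. A given stage is of the kind counted in (b) with conditional probability at most $dp\log^7N$. So (b) fails with probability at most $(Ldp\log^7N)^K\le N^{-5}$. A union bound proves (a) and (b).

For (c), take a breadth-first tree of $G$ from $c$ to depth $t_0$. By (P3), at most one edge of the ball is outside the tree, and that edge is not incident with $c$. So at least $db^{t_0-1}-2b^{t_0-2}$ nodes are at distance $t_0$. At most $b^{t_0-1}$ of them have a shortest path containing $v$. The others are blue and have level $t_0$, and they number at least $(b-2/b)b^{t_0-1}\ge b^{t_0-1}$. Hence $|\mathcal B_{t_0}|\ge b^{t_0}-1$. By (a),

$$
|\mathcal B_{t+1}|\ge b\big((1-N^{-1/200})|\mathcal B_t|-K\big),
$$

and iterating this gives (c).

For (d), fix distinct $c,x,v$. Explore from $c$ and from $x$ with $\sigma\equiv\lfloor2L\rfloor$ up to stage $t=\lceil\log_b(\sqrt N\log N)\rceil$. Neither exploration passes through $v$. Suppose that they reach no common node other than $v$ and that both blue frontiers have at least $b^t/2$ stubs. The probability that no pair joins these frontiers is then $\exp(-\Omega(\log^2N))$. By (c) and a union bound, whp every graph $G-v$ has diameter at most $2t+1$. All levels are then at most $2t+2$, which gives (d). ∎

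We also need a sampling bound. Let $(D_e)_{e\in\mathcal E}$ be exchangeable nonnegative random variables, fix $\mathcal S\subseteq\mathcal E$ and $\Lambda>0$, and put $\mu=\frac{|\mathcal S|}{|\mathcal E|}\sum_{e\in\mathcal E}D_e$. Except with probability $N^{-5}$, either some $D_e$ exceeds $\Lambda$ or

$$
\Big|\sum_{e\in\mathcal S}D_e-\mu\Big|\le\frac{\mu}{\log N}+\Lambda\log^3N.\tag{3}
$$

To see this, condition on the multiset of values. The sum is then a sample without replacement. By Hoeffding's comparison with independent sampling [16, Theorem 4], it obeys the Chernoff bound $2\exp(-a^2/(2\Lambda(\mu+a)))$ for a deviation $a$. For the deviation in (3), this is $\exp(-\Omega(\log^2N))$.

**Lemma 6 (Deep Lemma).** *Whp, in every scenario with $\delta\ge L/50$ and for every $C\ge2/d$, we have $U(\sigma')-U(\sigma)\ge b^{\delta/2}$.*

*Proof.* Assume the conclusions of Lemma 5. We apply (3) three times below. By a union bound, we may assume that these applications are valid for all scenarios and all stages $T$ with $i+m<T\le0.99L$.

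*Choice of the stage.* By Lemma 5(d), $i+m\le L-\delta+O(\log\log N)$. A geodesic through a red link to a deepest red node shows that $\mathcal R_t\ne\emptyset$ for $i+m<t<i+m+\delta$. Whenever all red stubs are clean, their number grows by a factor $b$. Let $T$ be the first stage with $|\mathcal R_T|\ge\log^7N$. By Lemma 5(b), it exists and satisfies

$$
i+m<T\le i+m+O(\log\log N)\le L-\delta+O(\log\log N).
$$

In particular $T\le0.99L$. Also $T\ge t_0$, because $|\mathcal R_T|=O(b^T)$.

Put $h=|\mathcal F_T|$, $\rho=|\mathcal R_T|$, $\beta=|\mathcal B_T|$ and $X_0=N\rho/h$. Since $h=O(b^T)$,

$$
X_0\ge b^{L-T}\ge b^{\delta-O(\log\log N)}.\tag{4}
$$

All stubs of $v$ have been released before time $T$. So the route of each node above level $T$ leaves that level through a stub of $\mathcal F_T$, which we call the node's *root*. There are $(1-o(1))N$ such nodes. By Lemma 5(d), a stub is the root of at most $\Lambda=Nb^{-T}\log^3N$ nodes. Since $\rho\ge\log^7N$, we have $\Lambda\log^3N=o(X_0)$.

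*Traffic under $\sigma$.* Let $D_e$ be the number of nodes with root $e$, averaged over the rankings. Given stage $T$, permuting the frontier stubs preserves the law of the pairing and permutes these numbers. By (3), the expected number $X$ of nodes with root in $\mathcal R_T$ is $(1+o(1))X_0$. Only $\log^{O(1)}N$ red nodes have level at most $T$. Hence

$$
M\le(1+o(1))X_0.\tag{5}
$$

*Traffic under $\sigma'$.* Stage $T$ for $\sigma'$ exposes the same pairs as before, together with the pairs of the stubs in $\mathcal R_T$. Let $\mathcal R'$ be the part of its frontier at red nodes. This set is determined by that stage. By Lemma 5(a), $(1-o(1))b\rho\le|\mathcal R'|\le b\rho$. The rest of this frontier lies in $\mathcal F_T\setminus\mathcal R_T$, so its total size is at most $h'=h+(b-1)\rho$.

By (3), the expected number $X'$ of nodes with $\sigma'$-root in $\mathcal R'$ is at least $(1-o(1))Nb\rho/h'$. Therefore

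$$
X'-X\ge X_0\Big(\frac{(d-2)(h-\rho)}{h'}-o(1)\Big).
$$

*Traffic won from competitors.* Part of this increase is taken from other links of $v$ and does not count in $\Gamma$. For $e\in\mathcal E=\mathcal F_T\setminus\mathcal R_T$, let $D'_e$ be the expected number of nodes with $\sigma$-root $e$ and $\sigma'$-root in $\mathcal R'$. These numbers sum to at least $X'-X$.

Every stub of $\mathcal E$ is released at time $T$ under both strategies. Permuting $\mathcal E$ therefore preserves both level functions and the set $\mathcal R'$. So the $D'_e$ are exchangeable given stage $T$ for $\sigma$. A route with a blue root avoids $v$. Applying (3) with $\mathcal S=\mathcal B_T$ gives

$$
\Gamma\ge X_0\Big(\frac{(d-2)\beta}{h'}-o(1)\Big).\tag{6}
$$

*Comparison.* Geodesics leave $v$ by at most $b$ links. Each such link accounts for at most $b^{T-i}$ stubs of $\mathcal F_T$, and a red link for at most $b^{T-i-1}$. Hence

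$$
h'-\beta=(h-\rho-\beta)+b\rho\le b^{T-i+1}\le b^T .
$$

Lemma 5(c) now gives $\beta/h'\ge1/2-o(1)$. Since $q\le(d-2)/d$, inequalities (5) and (6) yield

$$
\Gamma-qM\ge X_0\Big(\frac{d-2}{2}-\frac{d-2}{d}-o(1)\Big).
$$

The constant is positive for $d\ge3$. The claim follows from (4) and Lemma 2. ∎

### C. Sufficiency

We prove Theorem 1(b) and the "if" part of Theorem 1(a). Assume (P3) and the conclusions of Lemmas 5 and 6. Suppose either that $C\ge2/d+1/(dg)$, or that $C\ge2/d$ and the ball of radius $\lfloor L/5\rfloor$ around $v$ is a tree.

Let $s\ne\mathbf 0$. For $1\le m\le\max s$, put $\sigma_m=\min(s,m)$, and let $R_m$ and $\delta_m$ be its red set and largest depth. With $\sigma_0=\mathbf 0$,

$$
U(\mathbf 0)-U(s)=\sum_{m=1}^{\max s}\big(U(\sigma_{m-1})-U(\sigma_m)\big).\tag{7}
$$

Terms with $R_m=\emptyset$ are nonnegative by Lemma 2. By Lemma 5(d), this includes all terms with $m>2L$.

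*Case 1: $\delta_1\ge3L/50$.* By Lemma 6, the first term of (7) is at least $N^{3/100}$, and every term with $\delta_m\ge L/50$ is positive. By Lemma 2, each remaining term is at least $-|R_m|\ge-bN^{1/50}$. At most $2L$ terms are negative, so the sum is positive.

*Case 2: $\delta_1<3L/50$.* We show that Lemma 4 covers every term with $R_m\ne\emptyset$. Let $J=\{z:s(z)\ge1\}$, and let $\mathrm{dist}^*$ denote distance in $G-v$. Let $\lambda(x)$ be the length of a shortest path from $c$ to $x$ that uses no link from $v$ to $J$. Then

$$
x\in R_1\iff i+2+\mathrm{dist}^*(J,x)\le\lambda(x).\tag{8}
$$

Suppose that $x\in R_m$, by a geodesic through the red link $v\to z$. No link is longer than a red one, so $z$ is a nearest node of $J$ to $x$ in $G-v$. Also $i+m+1+\mathrm{dist}^*(J,x)\le\lambda(x)$. By (8), $x\in R_1$, and its depth is $1+\mathrm{dist}^*(J,x)$ under both strategies. Thus $\delta_m\le\delta_1$.

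It remains to bound $m$. The same geodesic shows that $\lambda(z)\ge i+m+1$. Put $t=\lceil3L/50\rceil+3$. Lemma 5(c), applied with client $z$ and $\sigma\equiv\lfloor2L\rfloor$, gives at least $(1-o(1))b^{t-1}>|R_1|$ nodes at distance $t$ from $z$ in $G-v$. One of them, say $y$, is outside $R_1$, so $\lambda(y)\le i+1+t$ by (8). Hence $\lambda(z)\le i+1+2t$ and $m\le2t$.

For large $N$ we get $m+\delta_m\le9L/50+8\le\lfloor L/5\rfloor$. Lemma 4 and our assumption on $C$ give $\Gamma\ge q|R_m|$. By Lemma 2, every term of (7) is nonnegative. ∎

### D. Necessity

Lemma 4 is tight when the red region is surrounded by nodes that each have $d$ tied parents. We show that suitable clients create such regions.

A *trap* consists of a set $A$ inducing a path or a cycle on $n$ nodes, and a node $v\notin A$ adjacent to $A$. We require that the ball of radius $n+2$ around $v$ contain no cycle other than possibly $A$. Let $P$ be the set of neighbors of $A$ outside $A\cup\{v\}$, and put $W=\{v\}\cup A\cup P$. Then

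$$
|P|=\begin{cases}(d-2)n+1&\text{for a path},\\ (d-2)n-1&\text{for a cycle}.\end{cases}\tag{9}
$$

Each node $w\in P\cup\{v\}$ has one neighbor in $A$ and $b$ edges $wz$ with $z\notin W$. We call these edges *exits*. Let $r(w)$ be the distance from $v$ to $w$. A client $c\notin W$ *activates* the trap if, for some $i$,

$$
\mathrm{dist}_{G-W}(c,z)=i+r(w)-1\quad\text{for every exit }wz.\tag{10}
$$

**Lemma 7 (Trap Lemma).** *Suppose that $c$ activates the trap. Under $\mathbf 0$, the nodes routed through $v$ are those of $A$, together with those nodes of $P$ that rank their neighbor in $A$ first. Under $\mathbf 1$, all nodes of $A$ are still routed through $v$. Hence $\mathbf 1$ is profitable if $q>|P|/(dn)$.*

*Proof.* A path from $c$ to $x\in W$ first enters $W$ at some node $w$, after at least $i+r(w)$ steps. It then needs at least $r(x)-r(w)$ further steps. So $\mathrm{dist}_G(c,x)\ge i+r(x)$, and a path through $v$ attains this bound.

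By (10), under $\mathbf 0$ the outer end of every exit is a parent of its inner end. Thus no geodesic leaves $W$, and each node of $P$ has $d$ parents. All parents of a node of $A$ lie in $A\cup\{v\}$. This proves the first claim and gives $U(\mathbf 0)=n+|P|/d$.

Under $\mathbf 1$, a node $x\in A$ has a path through $v$ of length $i+r(x)+1$. A path that avoids $v$ enters $A$ by an edge $yx'$ with $y\in P$ and $r(y)=r(x')+1$. Its length is at least

$$
i+r(x')+2+\mathrm{dist}_G(x',x)\ge i+r(x)+2 .
$$

So $U(\mathbf 1)\ge(1+q)n$. ∎

**Lemma 8 (Activation Lemma).** *Fix the shape of $W$. There is $\theta>0$ such that, conditional on the pairs of any given copy of $W$ being present in the pairing, whp at least $\theta N$ clients satisfy (10), with $r$ measured inside the copy.*

*Proof.* Release each exit stub $e$ at a node $w$ at time $\tau_e=n+1-r(w)$. Explore outward from all exits together, up to stage $T=\lfloor3L/5\rfloor$. Whp the exits lead to distinct nodes $z_e$ outside $W$.

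Let $\mathcal F^e\subseteq\mathcal F_T$ be the set of stubs that descend from $e$ through clean stubs. These sets are disjoint, and $|\mathcal F^e|\le b^{T-\tau_e}$. Each stub is unclean with conditional probability $O(N^{-2/5})$, so $\mathbb E|\mathcal F^e|=(1-o(1))b^{T-\tau_e}$. By Markov's inequality, whp $\mathcal F_T$ and all the sets $\mathcal F^e$ have size $\Theta(N^{3/5})$. Condition on such an exploration.

Put $u=\lfloor2L/5\rfloor$. From an unreached node $c$, perform $u+1$ rounds of breadth-first search. Let $E_c$ be the event that no stub is paired into $\mathcal F_T$ in the first $u$ rounds, while in the last round some stub is paired into every $\mathcal F^e$.

Every node with a stub in $\mathcal F_T$ is at distance at least $T-\tau_e-1$ from $z_e$ in $G-W$. Equality holds for nodes with a stub in $\mathcal F^e$. A path from $c$ to $z_e$ must enter the explored region through $\mathcal F_T$. On $E_c$, therefore,

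$$
\mathrm{dist}_{G-W}(c,z_e)=u+T-\tau_e ,
$$

which is (10) with $i=u+T-n$.

The searches from two distinct unreached nodes $c,c'$ make $O(N^{2/5})$ pairings. With probability $1-O(N^{-1/5})$, no pairing hits a node outside the explored region that these searches have already seen. Each pairing lands in $\mathcal F^e$ with conditional probability $(1+o(1))|\mathcal F^e|/(dN)=\Theta(N^{-2/5})$, and similarly for $\mathcal F_T$. The pairings can thus be coupled with independent trials, with total error $o(1)$. It follows that $\Pr[E_c]=p_N+o(1)$ and $\Pr[E_c\cap E_{c'}]=p_N^2+o(1)$, where

$$
p_N=\exp\Big(-\frac{n_1|\mathcal F_T|}{dN}\Big)\prod_e\Big(1-\exp\Big(-\frac{n_2|\mathcal F^e|}{dN}\Big)\Big),
$$

with $n_1=d(b^u-1)/(b-1)$ and $n_2=db^u$. All exponents have order 1, and the number of exits is fixed. So $p_N\ge2\theta$ for a constant $\theta>0$, and Chebyshev's inequality completes the proof. ∎

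*Proof of the "only if" part of Theorem 1(a).* Fix $g_0$. The expected number of copies of $W$ in which $A$ is a cycle of length at most $g_0$ is $O(1)$. By Lemma 8, whp each of them has a client satisfying (10). If $g\le g_0$, then by (P3) a shortest cycle and any outside neighbor form a trap. By Lemma 7 and (9), a single Sybil is profitable whenever

$$
q>\frac{(d-2)g-1}{dg},
$$

that is, whenever $C<2/d+1/(dg)$. By (P2), the limiting probability of $g>g_0$ tends to zero as $g_0\to\infty$. ∎

*Proof of Theorem 1(c).* Choose $n$ with $C<2/d-1/(dn)$. Let $A$ be a path on $n$ nodes, with $v$ attached to one end. By (P3), all but $\sqrt N$ nodes play the role of $v$ in such a trap. There are $O(N)$ copies of $W$, so by Lemma 8 and Markov's inequality, whp only $o(N)$ of them have fewer than $\theta N$ clients satisfying (10). Lemma 7 and (9) finish the proof. ∎

### E. Discussion

**Choice of $C$.** For eight connections per node, [1] suggests $C=1/4$. A random 8-regular network contains a triangle with limiting probability $1-\mathrm e^{-343/6}$, and its threshold is then whp $7/24$. So $1/4$ is the smallest value that keeps almost all nodes honest, and $7/24$ is the smallest value that keeps all of them honest.

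**Share of the leader.** Lemma 2 uses only that $\omega_0=1$ and $0\le\omega_m-\omega_{m-1}\le q$. The sufficiency proof therefore covers any rule that pays the $j$-th relay $a_j>0$, with $a_{j+1}\le qa_j$, and gives the rest of the fee to the leader. Scaling the relay shares in (1) by $\varepsilon\in(0,1)$ preserves the equilibrium and leaves the leader at least $(1-\varepsilon)F$.

**Scope.** Theorem 1 is asymptotic, and the constant $\theta$ given by the proof is very small. The equilibrium withstands a node that knows the entire network, so it also withstands less informed nodes. The attacks below the threshold do use this knowledge.

## V. Settings in Which No Parameter Works

We now show that neither regularity nor private tie-breaking can be dropped from Theorem 1.

**Theorem 9.** *Fix $C\in(0,1)$ and let capacities be equal. In each of the following settings, whp some node profits from a single Sybil for some client.*

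*(a) The network is uniformly random with given degrees between 3 and a constant $\Delta$. Two degrees $a<a'$ each occur at no fewer than $\alpha N$ nodes, for a constant $\alpha>0$.*

*(b) The network is random $d$-regular with $d\ge3$ fixed. The rankings are public and the same for all clients, and they may be chosen with knowledge of the network.*

*Proof.* (a) Fix $t\ge3$. Call $(c,v)$ *lopsided* if $v$ is a neighbor of $c$ and stage $t$ of the exploration for the strategy $\mathbf 1$ exposes a tree in which all blue nodes have degree $a$, while $v$ and all red nodes have degree $a'$.

This event prescribes the outcome of a bounded number of pairings, each of which has probability bounded away from zero. A client belongs to at most one lopsided pair, and the events for distinct clients have covariance $O(1/N)$. Hence the number $Z$ of lopsided pairs satisfies $\mathbb EZ=\Theta(N)$, and $Z\ge\mathbb EZ/2$ whp.

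The frontier of a lopsided pair has $(a-1)^{t+1}$ blue stubs and $(a'-1)^{t-1}$ red stubs. Let $\xi$ be the ratio of the first number to the second. By exchangeability of the frontier, the conditional expected number of nodes with a blue root is at most $\xi N$. Call the pair *bad* if this number, averaged over the rankings, exceeds $qN/3$.

By Markov's inequality, the expected number of bad pairs is at most $(3\xi/q)\mathbb EZ$. So some lopsided pair is not bad, except with probability $6\xi/q+o(1)$. If the network is connected, such a pair satisfies

$$
U(\mathbf 1)\ge(1+q)\big((1-q/3)N-O(1)\big)>N\ge U(\mathbf 0)
$$

for large $N$. Finally, $\xi\to0$ as $t\to\infty$, and (P1) transfers the conclusion to simple graphs.

(b) Each node ranks one neighbor first. So at least $N/2$ nodes $x$ are ranked first by at most one neighbor. For each such $x$, let $v$ be that neighbor, or any neighbor if there is none, and put $A=\{x\}$.

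By (P3) and Lemma 8, whp all but $o(N)$ of the $dN$ ordered pairs of neighbors form a trap that some client activates. This event does not depend on the rankings, so one of our pairs forms such a trap. No node of its set $P$ ranks $x$ first. Lemma 7 gives $U(\mathbf 0)=1$ and $U(\mathbf 1)\ge1+q$. ∎

**Remark II.** Take $C=1/4$, and let half of the nodes have degree 8 and half have degree 9. The network is whp 8-connected. The attacker in (a) holds at most $1/8$ of the capacity that initially knows the transaction, so it meets the capacity condition of [1, Theorem 1]. It nevertheless increases its expected reward with one Sybil.

## VI. Conclusion

We determined when competition between paths makes the fee sharing rule of [1] Sybil-proof on large random regular networks with equal capacities and private random tie-breaking. The threshold is $2/d+1/(dg)$ for all nodes and $2/d$ for almost all nodes. With two frequent degrees, or with fixed public rankings, no fixed parameter protects every client.

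**Future work and open questions.** Our results concern a single deviating node and do not exclude other equilibria or profitable coalitions. The threshold for unequal capacities remains open. So does the case of Barabási–Albert networks, on which the experiments of [1] are based and whose unbounded degrees are outside Theorem 9. The attack in Theorem 9(a) exploits a client whose neighbors are unequally placed. It would be useful to know whether a few fresh random connections per client restore a threshold on irregular networks.
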